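# On the Number of Outer Iterations in Computing Shape-Constrained Semi-Parametric Maximum Likelihood Estimators

Claude

*Autonomous unpublished manuscript*

**Summary:** The BCA1SG algorithm of Wang, Ye and Cao maximizes a semi-parametric likelihood under $p$ linearly independent shape constraints. Its outer loop is known to be finite, but the existing theorem gives no bound on its length. We prove a polynomial bound when the dimension $d$ of the parametric component is fixed. Suppose that the log-likelihood has a compact superlevel set, satisfies a weakened form of joint concavity, and is smooth with quadratic growth in the non-parametric block. Then the algorithm stops at a global maximizer after $O(p^{d+3})$ outer iterations. Neither strict complementarity nor any curvature bound in the parametric block is needed. Concave quadratic examples show that the exponent must grow linearly with $d$. For Poisson panel count regression, a rescaled release rule gives a bound that does not depend on the covariate values. For the interval-censored Cox model with fixed $d$, the bound is polynomial in the sample size and the range of the relative risks. As in the original theorem, each outer iteration runs its inner loop to the limit.

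**Key words:** active set method, Helly's theorem, iteration complexity, semi-parametric MLE, shape constraint

## 1. Introduction

In many semi-parametric models, a regression coefficient $\beta\in\mathbb R^d$ is estimated together with a monotone function. Examples are the proportional mean model for panel counts (Wellner and Zhang, 2007) and the Cox model for interval-censored data. The function is represented by a vector $\Lambda\in\mathbb R^m$ subject to $p$ linear inequalities. Typically $d$ is small, while $m$ and $p$ grow with the sample size. Computing the maximum likelihood estimator (MLE) includes deciding which of the $2^p$ sets of constraints is binding.

Active set methods make this decision by optimizing on one face of the feasible region and then releasing a constraint. Wang, Ye and Cao (2019) proposed such a method, the block coordinate ascent with one-step GR (BCA1SG), built on the generalized Rosen (GR) algorithm of Jamshidian (2004). Their Theorem 3 states that, for a real-analytic log-likelihood satisfying further regularity conditions, finitely many outer iterations produce a Karush–Kuhn–Tucker (KKT) point. It rests on the finiteness of the set of critical values and yields no count. It also requires analyticity on the whole feasible region. This fails in the two models above, where the log-likelihood is $-\infty$ at $\Lambda=0$.

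For concave objectives, the classical termination argument is that no face is visited twice, which gives the bound $2^p$; see Dümbgen, Hüsler and Rufibach (2007). Exponential behavior does occur for the Lawson–Hanson method for nonnegative least squares (Disser and Mosis, 2026). The convergence results of Groeneboom, Jongbloed and Wellner (2008) and Hager and Zhang (2016) for related methods are asymptotic.

The closest positive result is due to Fujishige, Kitahara and Végh (2023). For nonnegative least squares, they bound the number of outer iterations by a polynomial in the dimensions, the norm and the circuit imbalance of the design matrix. They show that, at regular intervals, a new variable becomes positive for good. This does not settle the semi-parametric case. The likelihood is not quadratic, and a single real-valued covariate can make the circuit imbalance or the joint condition number arbitrarily large.

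In this paper we show that poor conditioning involving $\beta$ costs only a polynomial factor when $d$ is fixed. All our results assume a compact superlevel set and count outer iterations.

1. Under smoothness and quadratic growth in $\Lambda$, and a weakened form of joint concavity, BCA1SG stops at a global maximizer after $O(p^{d+3})$ outer iterations (Theorem 1).
2. For every even $d\ge2$ and infinitely many $p$, there are concave quadratics, perfectly conditioned in $\Lambda$, that take $(2p/d)^{d/2}$ outer iterations (Theorem 2).
3. For Poisson panel counts with $n$ subjects and $N$ events, a rescaled release rule takes $O(N^2m^2\{m^{d+1}+N\log(nm)\})$ outer iterations, whatever the covariates (Theorem 3). With the original rule, this model and the interval-censored Cox model have bounds that also depend polynomially on the relative risks (Theorems 3 and 4). These results use the diagonal Hessian and the usual reduced set of jump times.

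The main idea is to apply Helly's theorem to the profile likelihoods of $\beta$. This sorts the faces into at most $p^{d+1}$ classes, and we show that the algorithm can return to each class only polynomially often. The use of Helly's theorem to extract a small basis is from Amenta (1994). For $d=0$, our count is a variant of the argument of Fujishige et al. (2023). The lower bound uses the deformed products of Klee and Minty (1972) and Amenta and Ziegler (1999). Like Disser and Mosis (2026), we force an active set method to follow a simplex path.

Section 2 fixes the notation and the algorithm. Section 3 gives the general bounds, and Section 4 treats the two regression models. Section 5 discusses limitations. The proofs are in the Appendix.

## 2. Preliminaries

### 2.1 *Some definitions*

As in Wang et al. (2019), the constraints are $A\Lambda\ge b$ with $A$ of full row rank $p$. We take the $p$ slacks as the first coordinates of $\Lambda$. This affine change does not alter the algorithm, provided its metric is transformed accordingly. The problem becomes

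$$
\text{maximize } \ell(\beta,\Lambda)\quad\text{over } \beta\in\Theta,\ \ \Lambda\in\mathcal K=\{\Lambda\in\mathbb R^m:\Lambda_i\ge0,\ i\le p\},
$$

where $\Theta\subset\mathbb R^d$ is convex and $\ell$ takes values in $[-\infty,\infty)$.

Write $x=(\beta,\Lambda)$, $g(x)=\nabla_\Lambda\ell(x)$ and $\mathcal A(x)=\{i\le p:\Lambda_i=0\}$. Let $\ell_0>-\infty$ be the value at the starting point, and let $\mathcal S$ be the set of feasible $x$ with $\ell(x)\ge\ell_0$. Norms are Euclidean.

**Definition 1.** A point $x\in\mathcal S$ is *$\beta$-optimal* if $\beta$ maximizes $\ell(\cdot,\Lambda)$ over $\Theta$. It is *face-stationary* if, in addition, $g_i(x)=0$ for all $i\notin\mathcal A(x)$.

At a face-stationary point, the Lagrange multiplier of an active constraint $i$ is $-g_i(x)$.

### 2.2 *The BCA1SG algorithm*

We use Armijo backtracking with parameters $\sigma\in(0,1/2]$ and $\tau\in(0,1)$.

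**Algorithm 1 (subroutine).** Given a point and a working set of constraints, repeat the following steps.

1. Maximize $\ell(\cdot,\Lambda)$ over $\Theta$, keeping the current $\beta$ if it is a maximizer.
2. Let $J\subset\{1,\dots,m\}$ be the complement of the working set. Choose a positive definite $W$. Define the direction $h$ by $h_J=W_{JJ}^{-1}g_J$, with the other entries zero.
3. Let $\alpha\le\infty$ be the longest feasible step along $h$. Take the largest $\rho\in\{\tau^j\min(1,\alpha):j\ge0\}$ with $\ell(\beta,\Lambda+\rho h)\ge\ell(\beta,\Lambda)+\sigma\rho\, g^Th$.
4. Replace $\Lambda$ by $\Lambda+\rho h$, and take its active set as the new working set.

A step is *blocked* if $\rho=\alpha$. The output is any cluster point of the points obtained after step 1. It is their limit when they converge, as they do in the setting of Wang et al. (2019).

**Algorithm 2 (BCA1SG).** Call the subroutine from the starting point and its active set. Let $x_K$ be the output of the $K$th call, and put $\mathcal A_K=\mathcal A(x_K)$ and $v_K=\ell(x_K)$.

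- If $g_i(x_K)\le0$ for all $i\in\mathcal A_K$, stop.
- Otherwise, choose $i$ attaining $\pi_K=\max_{i\in\mathcal A_K}g_i(x_K)$, and call the subroutine from $x_K$ with working set $\mathcal A_K\setminus\{i\}$.

An *outer iteration* is one call. We say that $K$ is *non-terminal* if the algorithm does not stop at $x_K$.

## 3. Bounds on the Number of Outer Iterations

### 3.1 *The subroutine*

The first three conditions control a single call.

(C1) $\mathcal S$ is compact, and $\ell$ is continuously differentiable on an open set containing $\mathcal S$.

(C2) The eigenvalues of all the matrices $W$ lie in $[L,U]$, where $L>0$.

(C3) There is $M>0$ such that
$$\ell(\beta,\Lambda+z)\ge\ell(x)+g(x)^Tz-M\|z\|^2/2$$
whenever $x\in\mathcal S$, $\Lambda+z\in\mathcal K$ and $\|z\|\le\|g(x)\|/M$. If non-diagonal matrices $W$ are used, we also require $\|g(x)-g(x')\|\le M\|\Lambda-\Lambda'\|$ for all $\beta$-optimal $x,x'\in\mathcal S$.

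Given (C1), the first part of (C3) holds for some $M$ whenever $\ell$ is twice continuously differentiable near $\mathcal S$. Logarithmic singularities elsewhere are allowed. Put $\rho_0=\min(1,\tau L/M)$.

**Lemma 1.** *Under (C1)–(C3), every output of the subroutine is face-stationary.*

The first step after a release may be blocked almost at once. Nevertheless, the call as a whole makes a definite gain.

**Lemma 2.** *Under (C1)–(C3), every non-terminal $K$ satisfies*
$$v_{K+1}-v_K\ge\frac{\sigma\rho_0}{6U}\,\pi_K^2 .$$

### 3.2 *The outer loop*

For $\beta$ in the projection of $\mathcal S$, let $V(\beta)=\max_{\Lambda\in\mathcal K}\ell(\beta,\Lambda)$, and let $\hat\Lambda(\beta)$ be a maximizer. For $i\le p$, define
$$
\mathcal H_i=\{(\beta,t)\in\Theta\times\mathbb R:\ \ell_0\le t\le\ell(\beta,\Lambda)\text{ for some }\Lambda\in\mathcal K\text{ with }\Lambda_i=0\}.
$$
This is the region under the profile likelihood computed with constraint $i$ binding. It is compact under (C1). We need three more conditions.

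(C4) There is $\mu>0$ such that $\ell(\beta,\Lambda)\le V(\beta)-\mu\|\Lambda-\hat\Lambda(\beta)\|^2/2$ on $\mathcal S$.

(C5) Each $\mathcal H_i$ is convex.

(C6) There is $\Gamma>0$ such that, for every face-stationary $x$ and every $x'\in\mathcal S$,
$$\ell(x')-\ell(x)\le\Gamma\sum_{i\in\mathcal A(x)}\max\{g_i(x),0\}\,\Lambda_i' .$$

Condition (C4) concerns the non-parametric block at fixed $\beta$. It allows $\ell$ to be arbitrarily flat in directions that move $\beta$ and $\Lambda$ together. Conditions (C5) and (C6) hold with $\Gamma=1$ if $\ell$ is jointly concave. They also hold in the models of Section 4, which become jointly concave after a change of variables.

To each non-terminal $K$ we attach a reference point. The set $\bigcap_{i\in\mathcal A_K}\mathcal H_i$ contains $(\beta_K,v_K)$, where $\beta_K$ is the parametric component of $x_K$. Among the points of this set with the largest $t$, let $(\bar\beta_K,t_K)$ be the one with the smallest $\|\beta\|$. It is unique under (C1) and (C5). Put
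$$
a_K=V(\bar\beta_K)-t_K,\qquad E_K=V(\bar\beta_K)-v_K,
$$
so that $0\le a_K\le E_K$. These quantities are used only in the analysis.

**Lemma 3.** *Suppose that (C1) and (C5) hold and that $v_K$ is strictly increasing. For any $C>0$, at most $(1+C)p^{d+1}$ non-terminal indices $K$ satisfy*
$$E_K^2\le C\,a_K\,(v_{K+1}-v_K).\tag{1}$$

Under the remaining conditions, (1) holds at every non-terminal index. This gives the main result.

**Theorem 1.** *Under (C1)–(C6), BCA1SG stops at a global maximizer of $\ell$ after at most*
$$
1+\Big(1+\frac{12\,\Gamma^2U}{\sigma\rho_0\,\mu}\,p^2\Big)p^{d+1}
$$
*outer iterations.*

Termination is exact, so no tolerance appears in the bound. The smallest positive slack and the smallest positive multiplier at the solution do not appear either. Compared with Theorem 3 of Wang et al. (2019), we add the growth and concavity conditions (C4)–(C6), and we replace analyticity by (C3). We do not assume isolated stationary points, or a unique or interior maximizer in $\beta$.

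The jointly concave case takes a simple form.

**Corollary 1.** *Let $\ell$ be concave and twice continuously differentiable on $\Theta\times\mathbb R^m$, with $\mathcal S$ compact and $\mu I\preceq-\nabla^2_\Lambda\ell\preceq MI$. Let $W$ be $-\nabla^2_\Lambda\ell$ or its diagonal. Then BCA1SG stops at a global maximizer after $O\{(M/\mu)^2p^{d+3}\}$ outer iterations, with a constant depending only on $\sigma$ and $\tau$.*

No bound on $\nabla_\beta^2\ell$ or on the mixed derivatives enters. The price is that $d$ appears in the exponent, and the next theorem shows that this cannot be avoided.

**Theorem 2.** *Let $j\ge1$, let $\nu\ge4$ be even, and put $d=2j$ and $p=m=j\nu$. There are a concave quadratic $\ell$ on $\mathbb R^d\times\mathbb R^m$ with $\nabla_\Lambda^2\ell=-I$, and a starting point with $\mathcal S$ compact, for which BCA1SG with $W=I$ takes $\nu^j=(2p/d)^{d/2}$ outer iterations.*

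Thus, for fixed even $d$ and $M=\mu$, the worst case in Corollary 1 lies between constant multiples of $p^{d/2}$ and $p^{d+3}$. Taking $\nu=4$ gives $2^{p/2}$ outer iterations when $d=p/2$.

## 4. Applications

We now obtain bounds in terms of the data. Let $\Lambda_1,\dots,\Lambda_m\ge0$ be the jumps of the baseline function at times $T_1<\dots<T_m$, so that $p=m$. Subject $i=1,\dots,n$ has covariate $Z_i\in\mathbb R^d$ and relative risk $\theta_i=\exp(\beta^TZ_i)$. Both log-likelihoods have the form
$$
\ell=\sum_r\phi_r(y_r)-\sum_{l=1}^mc_l\Lambda_l,\qquad y_r=\sum_{l\in I_r}\Lambda_l .\tag{2}
$$
Here $r$ runs over certain observation intervals, and $I_r$ is the set of $l$ for which $T_l$ lies in interval $r$. We write $\theta_r$ for the relative risk of the subject to whom interval $r$ belongs.

*Panel count data.* The index $r$ runs over the intervals between successive visits that contain $N_r\ge1$ events, and $N=\sum_rN_r$. The Poisson likelihood has $\phi_r(y)=N_r\log(\theta_ry)$, and $c_l$ is the sum of $\theta_i$ over the subjects whose last visit is at or after $T_l$. The $T_l$ are the distinct right endpoints of these intervals. Nothing is lost by this choice: moving a jump forward to the next such time, or deleting it if there is none, cannot lower $\ell$.

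*Interval-censored data.* The failure time of subject $i$ lies in $(X_i,Y_i]$, and $r$ runs over the subjects with $Y_r<\infty$. The Cox model has $\phi_r(y)=\log(1-e^{-\theta_ry})$ and $c_l=\sum_{i:X_i\ge T_l}\theta_i$. As usual, the $T_l$ are the finite right endpoints of the innermost intervals of Turnbull (1976).

In both models each $I_r$ is a nonempty set of consecutive indices, and each $l$ is the largest element of some $I_r$.

Throughout this section, we assume that $0\in\Theta$ and that $\mathcal S$ is compact. The latter is automatic if $\Theta$ is compact. Following Wang et al. (2019), we take $W$ to be the diagonal of $-\nabla_\Lambda^2\ell$.

Put $F_l=\Lambda_1+\dots+\Lambda_l$. Since some $I_r$ equals $\{1\}$, we have $F_1>0$ wherever $\ell$ is finite. Define $u_1=\log F_1$ and $u_l=\log(F_l/F_{l-1})$ for $l\ge2$.

**Lemma 4.** *In both models $\ell$ is concave in $(\beta,u)$, and (C1)–(C3), (C5) and (C6) hold. If $x$ is face-stationary and $x'$ is feasible with $\ell(x')$ finite, then*
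$$\ell(x')-\ell(x)\le\sum_{l\in\mathcal A(x)}F_l\,g_l(x)\,u_l'.\tag{3}$$

For the Cox model, the concavity is a known consequence of Pratt (1981) and Burridge (1981).

The constants in Theorem 1 can be very poor when taken over all of $\mathcal S$. We therefore apply Lemma 3 directly and exploit the interval structure. Define the *scaled rule* to release an index maximizing $g_l/c_l$, in place of $g_l$.

**Theorem 3.** *In the panel count model, under the assumptions of this section, BCA1SG with the scaled rule stops at a global MLE after at most*
$$306\,N^2m^2\{m^{d+1}+N\log(nm)\}$$
*outer iterations. With the original rule, the same holds with the bound multiplied by $\varrho^2$, where $\varrho$ is the supremum of $c_1/c_m$ over the outputs.*

The first bound is uniform over covariate values and starting points. It applies, for instance, when the covariates are almost collinear with the follow-up times.

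**Theorem 4.** *In the interval-censored Cox model, under the assumptions of this section, suppose that $\theta_i/\theta_j\le R$ on $\mathcal S$ for all $i,j$. Then BCA1SG with the original rule stops at a global MLE after at most*
$$4\times10^4\,n^9R^6m^2\{m^{d+1}+n\log(2em)\}$$
*outer iterations.*

With $d=0$ and $R=1$, this is a polynomial bound for the non-parametric MLE.

## 5. Discussion

Under our growth and concavity conditions, the outer loop of BCA1SG has polynomial length for fixed $d$ and ends at a global maximizer. The worst-case degree of the polynomial is linear in $d$.

These are bounds on outer iterations, not on running time. The subroutine is run to its limit, as in the theorem of Wang et al. (2019), and its own speed can depend on how well $\beta$ is identified. We have not verified the conditions for frailty or degradation models, and we have not optimized the powers of $n$, $N$ and $R$.

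Two questions remain open. The first is the exact exponent between $d/2$ and $d+3$. The second is whether $R$ can be removed from Theorem 4.

## Appendix: Proofs

### A.1 *Proof of Lemma 1*

By (C2),
$$g^Th\ge L\|h\|^2,\qquad g^Th\ge\|g_J\|^2/U,\qquad \|h\|\le\|g\|/L.\tag{4}$$
If $\rho\le\min(\alpha,L/M)$, then (C3) applies to $z=\rho h$ and gives a gain of at least $\rho g^Th/2$. Such a step passes the Armijo test. Hence an unblocked step has $\rho\ge\rho_0$, and its gain is at least
$$\sigma\rho_0\|g_J\|^2/U.\tag{5}$$

The working set never shrinks within a call, and each blocked step enlarges it. So $J$ is eventually constant and the steps are eventually unblocked. Since $\ell$ is bounded on $\mathcal S$, (5) gives $g_J\to0$. At a cluster point $x$, the coordinates outside $J$ vanish. Therefore $g_i(x)=0$ for $i\notin\mathcal A(x)$.

Suppose that $\ell(\beta',\Lambda)>\ell(x)$ for some $\beta'\in\Theta$. Then $(\beta',\Lambda)\in\mathcal S$, so $\ell$ is continuous at both points. The iterates close to $x$ would then not be $\beta$-optimal, contrary to step 1. ∎

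### A.2 *Proof of Lemma 2*

Let $i$ be the released index and $\pi=\pi_K$. Let $g^{(k)}$ and $J_k$, $k\ge0$, be the gradients and free sets of the next call. Step 1 initially keeps $\beta$, so $g^{(0)}$ equals $\pi e_i$ on $J_0$, where $e_i$ is the $i$th unit vector.

If $W$ is diagonal, the first direction is a positive multiple of $e_i$. That step is unblocked, and (5) proves the claim.

In general, put $\eta=\frac14\sqrt{L/U}$. Let $k^*\le\infty$ be the first $k$ with $\|g^{(k)}-g^{(0)}\|>\eta\pi$. Suppose that $k<k^*$ and $i\in J_k$. Since $J_k\subset J_0$, the gradient on $J_k$ is $\pi e_i+\xi$ with $\|\xi\|\le\eta\pi$. Its norm is at least $3\pi/4$. By (4),
$$
(g^{(k)})^Th\ge\sqrt{L/U}\,\|g^{(k)}_{J_k}\|\,\|h\|\ge3\eta\pi\|h\|.\tag{6}
$$
It follows that $\pi h_i\ge2\eta\pi\|h\|>0$. The other constrained coordinates in $J_k$ are positive, so the step has positive length and $i\in J_{k+1}$. By induction, these statements hold for all $k<k^*$.

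If one of these steps is unblocked, (5) gives a gain of at least $9\sigma\rho_0\pi^2/(16U)$.

Otherwise $k^*\le p$, and by (C3) the steps before $k^*$ have total length at least $\eta\pi/M$. By (6) and the Armijo condition, they gain at least
$$\frac{3\sigma\eta^2\pi^2}{M}=\frac{3\sigma L\pi^2}{16UM}.$$
Since $L/M\ge\rho_0$, both bounds are at least $\sigma\rho_0\pi^2/(6U)$. ∎

### A.3 *Proof of Lemma 3*

We use Helly's theorem: if finitely many convex subsets of $\mathbb R^{d+1}$ have empty intersection, then so do some $d+2$ or fewer of them.

*Step 1: there are at most $p^{d+1}$ reference points.* Fix a non-terminal $K$ and let
$$
\mathcal D=\{(\beta,t):t>t_K\}\cup\{(\beta,t_K):\|\beta\|<\|\bar\beta_K\|\}.
$$
This set is convex and does not meet $\bigcap_{i\in\mathcal A_K}\mathcal H_i$. Apply Helly's theorem to $\mathcal D$ and these $\mathcal H_i$. The resulting subfamily must include $\mathcal D$, because the $\mathcal H_i$ have a common point. Hence there is $B\subset\mathcal A_K$ with $1\le|B|\le d+1$ such that $\mathcal D$ does not meet $\bigcap_{i\in B}\mathcal H_i$.

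Consequently, $(\bar\beta_K,t_K)$ is also the unique point of $\bigcap_{i\in B}\mathcal H_i$ that has the largest $t$ and, subject to that, the smallest $\|\beta\|$. It is therefore determined by $B$. There are at most $p^{d+1}$ such sets $B$.

*Step 2: each reference point is shared by at most $1+C$ indices satisfying (1).* Let $K_1<\dots<K_s$ satisfy (1) and have the same reference point. They share the values $V(\bar\beta_K)$ and $a_K=a$.

If $a=0$, then (1) gives $E_{K_j}=0$ for all $j$. Since $v_K$ is strictly increasing, $s\le1$.

If $a>0$, then $v_{K_{j+1}}\ge v_{K_j+1}$ and (1) give
$$
a\le E_{K_{j+1}}\le E_{K_j}-\frac{E_{K_j}^2}{Ca},\qquad\text{so}\qquad
\frac1{E_{K_{j+1}}}\ge\frac1{E_{K_j}}+\frac1{Ca}.
$$
Thus $1/a\ge1/E_{K_s}\ge(s-1)/(Ca)$, and $s\le1+C$. ∎

### A.4 *Proofs of Theorem 1 and Corollary 1*

Let $K$ be non-terminal and put $\hat\Lambda=\hat\Lambda(\bar\beta_K)$. For each $i\in\mathcal A_K$, we have $(\bar\beta_K,t_K)\in\mathcal H_i$. So some $\Lambda'\in\mathcal K$ has $\Lambda_i'=0$ and $\ell(\bar\beta_K,\Lambda')\ge t_K$. By (C4), $\mu\hat\Lambda_i^2/2\le a_K$.

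Apply (C6) with $x=x_K$ and $x'=(\bar\beta_K,\hat\Lambda)$ to get
$$E_K\le\Gamma p\,\pi_K\sqrt{2a_K/\mu}.$$
Together with Lemma 2, this gives (1) with $C=12\Gamma^2Up^2/(\sigma\rho_0\mu)$. Lemma 2 also shows that $v_K$ is strictly increasing. Lemma 3 now bounds the number of non-terminal indices.

At the last output, the right side of (C6) is zero. That output is therefore a global maximizer, which proves Theorem 1.

For the corollary, (C2) holds with $L=\mu$ and $U=M$. The Hessian bounds give (C4) and the first part of (C3). Each $\mathcal H_i$ is a projection of a convex set, which gives (C5).

At a $\beta$-optimal $x$, we have $\nabla_\beta\ell(x)^T(\beta'-\beta)\le0$ for all $\beta'\in\Theta$. Concavity then gives
$$\ell(\beta',\Lambda'')\le\ell(x)+g(x)^T(\Lambda''-\Lambda)\qquad(\beta'\in\Theta,\ \Lambda''\in\mathbb R^m).\tag{7}$$
This implies (C6) with $\Gamma=1$.

The second part of (C3) follows from the standard co-coercivity argument. Let $x,x'$ be $\beta$-optimal, with gradients $g,g'$. Take $\Lambda''=\Lambda'+(g'-g)/M$ in (7), and bound the left side from below by smoothness at $x'$. This yields
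$$\ell(x')+\|g'-g\|^2/(2M)\le\ell(x)+g^T(\Lambda'-\Lambda).$$
Adding the same inequality with $x$ and $x'$ exchanged gives $\|g'-g\|\le M\|\Lambda'-\Lambda\|$. Theorem 1 now applies with $\rho_0=\tau\mu/M$. ∎

### A.5 *Proof of Theorem 2*

*Step 1: a long simplex path.* Consider a polytope $\{\beta\in\mathbb R^d:G\beta\le b\}$ with exactly $d$ tight inequalities at each vertex, and an objective $c^T\beta$. At a vertex with tight set $B$, write $c=G_B^T\lambda$. The edge that leaves facet $i$ increases the objective if and only if $\lambda_i<0$. The *least-index rule* follows this edge for the smallest such $i$. *Dantzig's rule* follows it for the most negative $\lambda_i$.

We construct such a polytope $P_j\subset\mathbb R^{2j}$ with $j\nu$ inequalities, a linear function $f_j:P_j\to[0,1]$, and vertices $o_j,o_j'$ with the following property. The least-index path for $f_j$ from $o_j$ ends at $o_j'$, the path for $-f_j$ from $o_j'$ ends at $o_j$, and each has $\nu^j$ vertices. The construction is a deformed product (Amenta and Ziegler, 1999), included for completeness.

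For $t\in[0,1]$, define a polygon $Q_t$ with vertices $z_0,\dots,z_{\nu-1}$ as follows:

- the abscissa of $z_k$ is $k+(-1)^kt/4$;
- the ordinate of $z_0$ is $0$;
- the edge from $z_{k-1}$ to $z_k$ has slope $k-\nu/2$.

Edges $k$ and $\nu-k$ have equal widths and opposite slopes. So $z_{\nu-1}$ also has ordinate $0$, and a horizontal top edge closes the convex polygon. Its $\nu$ inequalities have fixed normals and right sides affine in $t$. List the top edge first. The least-index rule for increasing or decreasing the abscissa, started at the appropriate end, then traverses the whole lower chain.

Take $P_1=Q_0$, with $f_1$ equal to the abscissa divided by $\nu-1$, $o_1=z_0$ and $o_1'=z_{\nu-1}$. Given $P_j$, let
$$P_{j+1}=\{(\beta,z):\beta\in P_j,\ z\in Q_{f_j(\beta)}\},$$
with the inequalities of $P_j$ listed first. Let $f_{j+1}$ be the abscissa of $z$ divided by $\nu-1$.

This polytope has the face structure of $P_j\times Q_0$. Its vertices are pairs $(\beta,k)$, where $\beta$ is a vertex of $P_j$, and
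$$(\nu-1)f_{j+1}(\beta,k)=k+(-1)^kf_j(\beta)/4.$$
Start at $(o_j,0)$. At each level $k$, the rule first runs through the path in $P_j$ for $(-1)^kf_j$, and only then increases $k$. It ends at $(o_j,\nu-1)$ after $\nu^{j+1}$ vertices. In the same way, the path for $-f_{j+1}$ from $(o_j,\nu-1)$ has $\nu^{j+1}$ vertices and ends at $(o_j,0)$. This completes the induction.

Finally, multiply the $i$th inequality of $P_j$ by $\delta^{-i}$. This multiplies each $\lambda_i$ by $\delta^i$. For small $\delta>0$, Dantzig's rule therefore agrees with the least-index rule, without ties. Fix the resulting $G$ and $b$, and let $c^T\beta=f_j(\beta)$.

*Step 2: BCA1SG follows this path.* Put $s(\beta)=b-G\beta$ and
$$\ell(\beta,\Lambda)=\varepsilon c^T\beta-\tfrac12\|\Lambda-s(\beta)\|^2,\qquad\Lambda\ge0 .$$
The polytope is bounded, so the norm of the negative part of $s(\beta)$ grows linearly in $\|\beta\|$. Hence the superlevel sets are compact. Below, $\varepsilon>0$ is small, and the constants in $O(\varepsilon)$ depend only on $G,b,c$.

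Here $g=s(\beta)-\Lambda$, and $\beta$-optimality means
$$G^Tg=-\varepsilon c.\tag{8}$$
Each vertex, with tight set $B$, corresponds to exactly one face-stationary point with active set $B$. At that point $g_B=s_B(\beta)=-\varepsilon\lambda$, and $\beta$ is within $O(\varepsilon)$ of the vertex. Start at the point corresponding to $o_j$. The first call returns it.

At the point corresponding to $B$, the algorithm stops if $\lambda\ge0$. Otherwise it releases the index $i$ chosen by Dantzig's rule. Let $B'=(B\setminus\{i\})\cup\{i'\}$ be the tight set of the next vertex on the path. It remains to show that the next output has active set $B'$.

The first trial step $\rho=\min(1,\alpha)$ is always accepted. Let $\Pi$ be the orthogonal projection onto $\ker G^T$. By (8), at $\beta$-optimal points $g$ equals $\Pi(b-\Lambda)$ plus a constant vector. So one iteration replaces $g_J$ by $(I-\rho\Pi_{JJ})g_J$, which has no larger norm. Initially $\|g_J\|=\varepsilon|\lambda_i|$, and $J$ only shrinks. Hence $g_J=O(\varepsilon)$ throughout the call.

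We claim that the working set is always $B\setminus\{i\}$ or $B'$. As long as this holds, the corresponding rows of $G$ are linearly independent, so (8) gives $g=O(\varepsilon)$. Thus
$$\Lambda=s(\beta)+O(\varepsilon),\qquad s(\beta)\ge-O(\varepsilon),\qquad s_{B\setminus\{i\}}(\beta)=O(\varepsilon).$$
It follows that the distance from $\beta$ to the edge joining the two vertices tends to zero uniformly with $\varepsilon$.

On that edge, the slacks with indices outside $B\cup B'$ are bounded away from zero. The corresponding coordinates of $\Lambda$ therefore cannot reach zero in a step of length $O(\varepsilon)$. Nor can $i$ become active again. Indeed, by concavity the previous output maximizes $\ell$ on $\{\Lambda_B=0\}$, and the first step strictly increased $\ell$. This proves the claim by induction.

For the same two reasons, the output has active set $B\setminus\{i\}$ or $B'$. In the first case, face-stationarity and (8) would put $c$ in the span of the rows indexed by $B\setminus\{i\}$. This contradicts $\lambda_i<0$. So the active set is $B'$, and there is one outer iteration for each vertex of the path. ∎

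### A.6 *Proof of Lemma 4*

On the compact set $\mathcal S$, every $y_r$ is bounded away from zero, so $\ell$ is smooth near $\mathcal S$. The entries $w_l=-\partial^2\ell/\partial\Lambda_l^2$ are positive and continuous there. This gives (C1)–(C3).

Put $\zeta_l=\log F_l=u_1+\dots+u_l$ and $\zeta_0=-\infty$. In the panel count model, if $I_r=\{j+1,\dots,l\}$, then
$$\log y_r=\zeta_l+\log(1-e^{\zeta_j-\zeta_l}),$$
which is concave in $\zeta$. Moreover, $\sum_lc_l\Lambda_l$ is a sum of convex terms $\exp(\beta^TZ_i+\zeta_l)$, one for each subject.

In the Cox model, a subject contributes
$$\log\{\Psi(\zeta_l+\beta^TZ_i)-\Psi(\zeta_j+\beta^TZ_i)\},\qquad \Psi(t)=1-\exp(-e^t),$$
with the first term replaced by $1$ under right censoring. If a distribution function $\Psi$ has a log-concave density, as this one does, then $\log\{\Psi(t)-\Psi(s)\}$ is concave on $s<t$, and so are $\log\Psi$ and $\log(1-\Psi)$ (Pratt, 1981; Burridge, 1981). Hence $\ell$ is concave in $(\beta,u)$ in both models.

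For $l\ge2$, feasibility means $u_l\ge0$, and $\Lambda_l=0$ is equivalent to $u_l=0$. So $\mathcal H_l$ is a projection of a convex set. The set $\mathcal H_1$ is empty. This proves (C5).

By the chain rule,
$$\partial\ell/\partial u_l=F_lg_l+\sum_{k>l}\Lambda_kg_k .$$
At a face-stationary point, every $\Lambda_kg_k$ is zero and $\nabla_\beta\ell^T(\beta'-\beta)\le0$. The gradient inequality for concave functions gives (3). Since $u_l'\le\Lambda_l'/F_1'$ for $l\ge2$, (C6) holds with $\Gamma=\max_{\mathcal S}F_m/\min_{\mathcal S}F_1$. ∎

### A.7 *Facts common to both models*

Put $q_r=\phi_r'(y_r)$, so that $g_l+c_l=\sum_{r:l\in I_r}q_r$. At a face-stationary point, and at any maximizer of $\ell(\beta,\cdot)$, we have $g^T\Lambda=0$. Equivalently,
$$\sum_lc_l\Lambda_l=\sum_rq_ry_r.\tag{9}$$

Let hats denote values at $(\beta,\hat\Lambda(\beta))$. Then $\hat g\le0$, and (2) gives, for $(\beta,\Lambda')\in\mathcal S$,
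$$
V(\beta)-\ell(\beta,\Lambda')=\sum_l|\hat g_l|\Lambda_l'+\sum_rD_r,\qquad
D_r=\phi_r(\hat y_r)+\hat q_r(y_r'-\hat y_r)-\phi_r(y_r')\ge0.\tag{10}
$$

After index $l$ is released, the first direction is $(g_l/w_l)e_l$. In both models $w_l$ decreases as $\Lambda_l$ increases. The unit step therefore gains at least $g_l^2/(2w_l)$ and is accepted. Hence
$$v_{K+1}-v_K\ge g_l^2/(2w_l).\tag{11}$$

Let $\gamma_K=\max_{l\in\mathcal A_K}F_lg_l$, evaluated at $x_K$, and let $\Delta=\max\ell-v_1$.

**Lemma 5.** *Suppose that $\omega,H\ge1$ have the following properties.*

*(a) If $(\beta,\Lambda')\in\mathcal S$, $\Lambda_l'=0$ and $V(\beta)-\ell(\beta,\Lambda')\le a$, then $\hat u_l\le\omega(a+\sqrt a)$.*

*(b) For every non-terminal $K$, $v_{K+1}-v_K\ge\frac12\{\gamma_K/(\gamma_K+H)\}^2$.*

*Then the algorithm stops at a global maximizer after at most $34\,\omega^2H^2m^2(m^{d+1}+\Delta)$ outer iterations.*

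*Proof.* Put $\kappa=\omega^2H^2m^2$. If $\gamma_K\ge1/(2\omega m)$, then (b) gives a gain of at least $1/(18\kappa)$. There are at most $18\kappa\Delta$ such indices.

Consider any other non-terminal $K$. Property (a) applies at $\bar\beta_K$, with $a=a_K$, to each $l\in\mathcal A_K$. So (3) gives
$$a_K\le E_K\le\gamma_Km\omega(a_K+\sqrt{a_K})\le(a_K+\sqrt{a_K})/2.$$
Hence $a_K\le1$ and $E_K\le2\gamma_Km\omega\sqrt{a_K}$. Since $\gamma_K\le H$, (b) gives a gain of at least $\gamma_K^2/(8H^2)$. Thus (1) holds with $C=32\kappa$.

By Lemma 3, the number of calls is at most
$$1+18\kappa\Delta+(1+32\kappa)m^{d+1}\le34\kappa(m^{d+1}+\Delta).$$
The last output is a global maximizer by (3). ∎

We bound $\Delta$ using two observations. By (3), $x_1$ maximizes $\ell$ among the points with $\Lambda_l=0$ for all $l\in\mathcal A_1$. Since $v_1$ is finite, each $I_r$ contains an index outside $\mathcal A_1$.

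### A.8 *Proof of Theorem 3*

*Property (a) with $\omega=3$.* Put $s_r=\log(y_r'/\hat y_r)$. Then $D_r=N_r(e^{s_r}-1-s_r)$, so (10) gives $e^{s_r}-1-s_r\le a$. For $s\ge0$,
$$e^s-1-s\ge s^2/2,\qquad e^{-s}-1+s\ge s^2/(2+s).$$
The second inequality is equivalent to $\tanh(s/2)\le s/2$. It follows that
$$-a-\sqrt{2a}\le s_r\le\sqrt{2a}.$$

Every index is the largest element of some $I_r$. Working backward from $k$, we can therefore partition $\{1,\dots,k\}$ into sets $I_r$. So $F_k$ is a sum of certain $y_r$, and $\log(F_k'/\hat F_k)$ obeys the same two bounds as $s_r$. Since $F_l'=F_{l-1}'$,
$$
\hat u_l=\log\frac{\hat F_l}{F_l'}+\log\frac{F_{l-1}'}{\hat F_{l-1}}\le a+2\sqrt{2a}\le3(a+\sqrt a).
$$

*Property (b).* Here $q_r=N_r/y_r$ with $N_r\ge1$, so
$$w_l=\sum_{r:l\in I_r}q_r^2/N_r\le(g_l+c_l)^2.$$
The $c_k$ are nonincreasing in $k$, so (9) gives $c_kF_k\le N$ for every $k$. Hence $\max_{k\in\mathcal A_K}g_k/c_k\ge\gamma_K/N$.

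The released index therefore has $g_l/c_l\ge\gamma_K/N$ under the scaled rule, and $g_l/c_l\ge\gamma_K/(\varrho N)$ under the original rule. By (11), (b) holds with $H=N$ and $H=\varrho N$, respectively.

*The initial gap.* The intervals of one subject are disjoint, so $\sum_lc_l\Lambda_l\ge\sum_r\theta_ry_r$. Consequently,
$$\ell\le\sum_r(N_r\log N_r-N_r)\le N\log N-N.$$
Take $\beta=0$, with $\Lambda_l=N/(nm)$ for $l\notin\mathcal A_1$ and $\Lambda_l=0$ otherwise. This shows that $v_1\ge N\log\{N/(nm)\}-N$. Thus $\Delta\le N\log(nm)$, and Lemma 5 gives the theorem. ∎

### A.9 *Proof of Theorem 4*

By the definition of the innermost intervals, some $X_i$ lies in $[T_l,T_{l+1})$ for each $l<m$. Also, some $X_i$ is at least $T_m$. Otherwise $\ell$ would increase in $\Lambda_m$, and $\mathcal S$ would be unbounded.

At a given $\beta$, divide all the $\theta_i$ by their minimum and multiply $\Lambda$ by the same number. This leaves unchanged $\ell$, $F_lg_l$, $g_l^2/w_l$, the $u_l$ with $l\ge2$, and the released index. We may therefore assume that
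$$1\le\theta_i\le R,\qquad c_l-c_{l+1}\ge1,\qquad c_l\le nR,$$
where $c_{m+1}=0$. Now $q_r=\theta_r/(e^{\theta_ry_r}-1)$, so $q_ry_r\le1$. Wherever (9) holds, it gives $F_m\le n$. Note also that $m\le n$.

*Property (b) with $H=2n^2R$.* We have $-\phi_r''=q_r(q_r+\theta_r)$. For the released index, this gives
$$w_l\le(g_l+c_l)(g_l+c_l+R)\le(g_l+2nR)^2.$$
Since $g_l=\pi_K\ge\gamma_K/n$, property (b) follows from (11).

*Property (a) with $\omega=17n^{5/2}R^2$.* Put $\delta=\sqrt{18na}$. We first show that
$$\hat\Lambda_l\le2nR\delta.\tag{12}$$
If $\delta\ge1/R$, this follows from $\hat F_m\le n$. Assume now that $\delta<1/R$.

Fix an index $k$. Any $I_r$ that contains $k$ and does not end at $k$ also contains $k+1$. Using $\hat g\le0$, we get
$$|\hat g_k|+\sum_{r:\max I_r=k}\hat q_r\ge c_k-c_{k+1}\ge1.$$
So one of two cases holds.

*Case 1: $|\hat g_k|\ge1/2$.* Then $\hat\Lambda_k=0$, and (10) gives $|\Lambda_k'-\hat\Lambda_k|\le2a\le\delta$.

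*Case 2: some $I_r$ ending at $k$ has $\hat q_r\ge1/(2n)$.* Then $e^{\theta_r\hat y_r}\le3n\theta_r$. For $0<y\le\hat y_r+1/R$,
$$-\phi_r''(y)\ge\theta_r^2e^{-\theta_ry}\ge1/(9n).$$
Hence $a\ge D_r\ge\min(|y_r'-\hat y_r|,1/R)^2/(18n)$. Since $\delta<1/R$, this gives $|y_r'-\hat y_r|\le\delta$.

In either case, $|F_k'-\hat F_k|\le|F_j'-\hat F_j|+\delta$ for some $j<k$, where $F_0=0$. By induction, $|F_k'-\hat F_k|\le k\delta$. Since $F_l'=F_{l-1}'$, we obtain $\hat\Lambda_l\le2m\delta$, which proves (12).

Next take $r$ with $I_r=\{1\}$. Since $\hat q_r\le c_1\le nR$,
$$\hat F_1=\hat y_r\ge\theta_r^{-1}\log\{1+\theta_r/(nR)\}\ge1/(2nR).$$
Therefore
$$\hat u_l\le\hat\Lambda_l/\hat F_1\le4n^2R^2\delta\le17n^{5/2}R^2\sqrt a .$$

*The initial gap.* We have $\ell\le0$. Take $\beta=0$, with $\Lambda_l=1/m$ for $l\notin\mathcal A_1$ and $\Lambda_l=0$ otherwise. This shows that $v_1\ge-n\log(2m)-n$, so $\Delta\le n\log(2em)$. Lemma 5 gives the theorem, because $34\cdot17^2\cdot4<4\times10^4$. ∎
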